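\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The harmonic index for music streaming platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of the Shapley, pro-rata and user-centric indices satisfies exactly two of three axioms: pairwise homogeneity, equal impact of artists and reasonable lower bound. We show that no index satisfies all three, and we determine how close an index can come. Stream counts are integers, and the numbers of artists and users are unrestricted. If no user devotes more than a share $\theta$ of her streams to one artist, the largest fraction of the lower bound compatible with the other two axioms is an explicit number $\rho(\theta)$, equal to $1-\theta$ when $1/\theta$ is an integer. A single new index, the \textit{harmonic index}, attains it for every $\theta$. Under the convention that users left without streams drop out, we also characterize this index, as well as the family of all additive indices satisfying the first two axioms.
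\end{abstract}

\newpage

\section{Introduction}

Most of the money that a music streaming platform hands to artists comes from flat subscription fees. A fee does not say which artist earned it, so the platform needs an index that turns listening records into a measure of importance. The industry relies mostly on two such indices (e.g., Alaei et al., 2022). The \textit{pro-rata} index counts streams. The \textit{user-centric} index splits each fee in proportion to the streams of the user who paid it. Berganti\~{n}os and Moreno-Ternero (2024) study a third one, the \textit{Shapley} index, which splits each fee equally among the artists that the user played.

Their axiomatic comparison of these indices includes the following three requirements. \textit{Pairwise homogeneity} says that an artist whom every user streams $\lambda$ times as often as another is $\lambda$ times as important. \textit{Equal impact of artists} says that the departure of one artist affects a second exactly as the departure of the second affects the first. \textit{Reasonable lower bound} says that the artists played by a group of users collect at least the fees of that group. The Shapley index fails only the first of these, the user-centric index only the second, and the pro-rata index only the third.

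This paper asks whether that pattern is forced and, if so, how serious the conflict is. An index need not add up to a fixed amount, as it is normalized only when rewards are computed. Its scale can therefore be chosen problem by problem. One could hope to use this freedom to restore equal impact of artists while keeping rewards close to the user-centric ones.

We first show that the three axioms are incompatible, already with four artists and three users. We then describe all additive indices that satisfy the first two. They have a probabilistic form: every stream count is replaced by an independent geometric random variable with the same mean, and each stream of a user is valued at the expectation of some function of her random total. If the lower bound is also required for problems in which all counts are $0$ or $1$, only one index is left. We call it the \textit{harmonic index}. It assigns to artist $i$ the number
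\begin{equation*}
\sum_{j}t_{ij}\int_{0}^{\infty}\frac{d\xi}{(1+\xi)\prod_{k}(1+t_{kj}\xi)},
\end{equation*}
where $t_{ij}$ is the number of times user $j$ streamed artist $i$. In both characterizations, a user who loses her only artist is taken to leave the platform.

Our main result measures the conflict exactly. Consider the problems, with any number of artists and users, in which nobody devotes more than a share $\theta$ of her streams to one artist. On them, the harmonic index guarantees a fraction $\rho(\theta)\geq 1-\theta$ of the reasonable lower bound. No index satisfying pairwise homogeneity and equal impact of artists, \textit{additive or not}, guarantees more. For instance, if no artist accounts for more than a tenth of anyone's listening, then $90\%$ of the bound can be guaranteed, and no higher percentage can. With no restriction on listening, no positive fraction can be guaranteed.

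Section 2 sets out the model and Section 3 defines the harmonic index. Section 4 contains the axiomatic results, which Section 5 relates to earlier work. Section 6 closes with examples and remarks. An analytic lemma and the independence of the axioms are left to the appendix.

\section{Preliminaries}

The model is that of Berganti\~{n}os and Moreno-Ternero (2023, 2024). There are infinitely many potential artists and infinitely many potential users. Let $\mathbb{Z}_{+}=\{0,1,2,\dots\}$. A \textbf{streaming problem} $(N,M,t)$ consists of a finite set $N$ of artists, a set $M$ of $m\geq1$ users, and a matrix $t\in\mathbb{Z}_{+}^{N\times M}$ of streams with no zero column. For each user $j$, let $T^{j}=\sum_{i\in N}t_{ij}$ be her total streams and $L^{j}=\{i\in N:t_{ij}>0\}$ her list of artists. For $C\subset M$, let $L^{C}=\bigcup_{j\in C}L^{j}$.

A problem is \textbf{binary} if every entry of $t$ is $0$ or $1$. Given $\theta\in(0,1]$, it is \textbf{$\theta$-diversified} if $t_{ij}\leq\theta T^{j}$ for all $i$ and $j$. Every problem is $1$-diversified.

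An \textbf{index} $I$ assigns to each problem a nonzero vector $I(N,M,t)\in\mathbb{R}_{+}^{N}$. Each user pays one unit, and the reward of artist $i$ is
\begin{equation*}
R_{i}^{I}(N,M,t)=\frac{I_{i}(N,M,t)}{\sum_{k\in N}I_{k}(N,M,t)}\,m.
\end{equation*}
The pro-rata, user-centric and Shapley indices are, respectively,
\begin{equation*}
P_{i}=\sum_{j\in M}t_{ij},\qquad U_{i}=\sum_{j\in M}\frac{t_{ij}}{T^{j}},\qquad Sh_{i}=\sum_{j\in M:\,i\in L^{j}}\frac{1}{|L^{j}|}.
\end{equation*}

We write $t_{-i}$ for the matrix $t$ without row $i$. It may have zero columns. Our convention is that the corresponding users drop out: an index is evaluated after deleting the zero columns, and it is zero for every artist if no column remains.\footnote{The convention is used in Theorems \ref{geo} and \ref{harm}. The proofs of the negative results (Proposition \ref{imp} and the necessity part of Theorem \ref{main}) never remove the last artist of a user, so they do not depend on it.}

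\section{The harmonic index}

For each real $x\geq1$, let $G(x)$ denote a geometric random variable with mean $x$:
\begin{equation*}
\Pr(G(x)=h)=\frac{1}{x}\left(1-\frac{1}{x}\right)^{h-1},\qquad h=1,2,\dots
\end{equation*}
In particular, $G(1)=1$. We use two standard identities. The first one is
\begin{equation}\label{pgf}
\E\left[(1+\xi)^{-G(x)}\right]=\frac{1}{1+x\xi}\qquad\text{for }\xi>-1/x.
\end{equation}
The second one follows from $\Pr(G(x)\geq h)=x\Pr(G(x)=h)$. For each nondecreasing $u:\mathbb{Z}_{+}\rightarrow\mathbb{R}$,
\begin{equation}\label{stein}
\E\left[u(G(x))-u(0)\right]=x\,\E\left[u(G(x))-u(G(x)-1)\right].
\end{equation}

Given a problem and a user $j$, let $S^{j}=\sum_{i\in L^{j}}G(t_{ij})$, with independent summands. This is a random version of her total streams, with mean $T^{j}$.

A \textit{tariff} is a sequence $a(1),a(2),\dots$ of positive numbers such that $\sum_{s}a(s)z^{s}<\infty$ for all $z\in[0,1)$. An index $I$ is \textbf{geometric} if each potential user $j$ has a tariff $a_{j}$ such that, in every problem,
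\begin{equation}\label{geodef}
I_{i}(N,M,t)=\sum_{j\in M}t_{ij}\,\E\left[a_{j}(S^{j})\right].
\end{equation}
These expectations are finite. Indeed, with $\ell=|L^{j}|$ and $x=\max_{i}t_{ij}$, we have $\Pr(S^{j}=s)\leq s^{\ell}(1-1/x)^{s-\ell}$ for $s\geq\ell$.

The tariff $a_{j}(s)=1$ yields the pro-rata index. The tariff $a_{j}(s)=1/s$ yields the \textbf{harmonic index}. By (\ref{pgf}) and $1/s=\int_{0}^{\infty}(1+\xi)^{-s-1}d\xi$, it can be written as
\begin{equation}\label{hdef}
H_{i}(N,M,t)=\sum_{j\in M}t_{ij}\,\E\left[\frac{1}{S^{j}}\right]=\sum_{j\in M}t_{ij}\int_{0}^{\infty}\frac{d\xi}{(1+\xi)\prod_{k\in N}(1+t_{kj}\xi)}.
\end{equation}
On binary problems $S^{j}=|L^{j}|=T^{j}$, and hence $H=Sh=U$.

We now bound the distance between harmonic and user-centric rewards. For a probability vector $z$ with finitely many positive coordinates, let
\begin{equation*}
\kappa(z)=\int_{0}^{\infty}\frac{d\xi}{\prod_{i}(1+z_{i}\xi)}.
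\end{equation*}
Given $\theta\in(0,1]$, let $k=\lfloor1/\theta\rfloor$ and $z^{\theta}=(\theta,\dots,\theta,1-k\theta)$, where $\theta$ appears $k$ times. We define
\begin{equation*}
\rho(\theta)=\frac{1}{\kappa(z^{\theta})}=\left(\int_{0}^{\infty}\frac{d\xi}{(1+\theta\xi)^{k}\,(1+(1-k\theta)\xi)}\right)^{-1}.
\end{equation*}
The integral diverges for $\theta=1$, so $\rho(1)=0$. As $1+z_{i}\xi\geq(1+\theta\xi)^{z_{i}/\theta}$ whenever $0\leq z_{i}\leq\theta$, we have $\kappa(z^{\theta})\leq\int_{0}^{\infty}(1+\theta\xi)^{-1/\theta}d\xi$. Thus $\rho(\theta)\geq1-\theta$, with equality when $1/\theta$ is an integer.

\begin{proposition}\label{close}
Let $\theta\in(0,1)$. For each $\theta$-diversified problem and each artist $i$,
\begin{equation*}
\rho(\theta)\,U_{i}\leq R_{i}^{H}\leq U_{i}/\rho(\theta).
\end{equation*}
\end{proposition}

\begin{proof}
Let $\omega_{j}=T^{j}\,\E[1/S^{j}]$. By Jensen's inequality, $\omega_{j}\geq1$. Dropping the factor $1+\xi$ in (\ref{hdef}) and rescaling $\xi$ gives $\omega_{j}\leq\kappa(z)$, where $z_{i}=t_{ij}/T^{j}\leq\theta$.

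If two coordinates of $z$ lie in $(0,\theta)$, move mass from the smaller to the larger until one of them reaches $0$ or $\theta$. This does not increase $\prod_{i}(1+z_{i}\xi)$ for any $\xi\geq0$. Finitely many such moves lead to $z^{\theta}$, up to order and zero coordinates. Hence $1\leq\omega_{j}\leq1/\rho(\theta)$. The statement follows, because $H_{i}=\sum_{j}\omega_{j}t_{ij}/T^{j}$ and $\sum_{i}H_{i}=\sum_{j}\omega_{j}$.
\end{proof}

\section{Axiomatic characterizations}

The next four axioms are taken from Berganti\~{n}os and Moreno-Ternero (2023, 2024). The first asks the index to respect a ratio between two artists on which all users agree.

\textbf{Pairwise homogeneity.} For each problem, each pair $i,i'\in N$ and each $\lambda\geq0$ with $t_{ij}=\lambda t_{i'j}$ for all $j\in M$,
\begin{equation*}
I_{i}(N,M,t)=\lambda I_{i'}(N,M,t).
\end{equation*}

The second asks that two artists affect each other equally by leaving.

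\textbf{Equal impact of artists.} For each problem and each pair of distinct $i,i'\in N$,
\begin{equation*}
I_{i}(N,M,t)-I_{i}(N\backslash\{i'\},M,t_{-i'})=I_{i'}(N,M,t)-I_{i'}(N\backslash\{i\},M,t_{-i}).
\end{equation*}

The third keeps the fees of each group of users with the artists they play.

\textbf{Reasonable lower bound.} For each problem and each $C\subset M$,
\begin{equation*}
\sum_{i\in L^{C}}R_{i}^{I}(N,M,t)\geq|C|.
\end{equation*}

The fourth allows separate markets to be evaluated separately.

\textbf{Additivity.} For each problem and each partition of $M$ into nonempty sets $M^{1}$ and $M^{2}$, with submatrices $t^{1}$ and $t^{2}$,
\begin{equation*}
I(N,M,t)=I(N,M^{1},t^{1})+I(N,M^{2},t^{2}).
\end{equation*}

The first three axioms cannot hold together, whether or not the fourth does.

\begin{proposition}\label{imp}
No index satisfies pairwise homogeneity, equal impact of artists and reasonable lower bound.
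\end{proposition}

\begin{proof}
Suppose that $I$ does. Take three users and artists $1,2,3,4$ with rows $(1,0,0)$, $(2,0,0)$, $(0,1,1)$ and $(0,2,2)$. \textit{Reasonable lower bound} and \textit{pairwise homogeneity} force the rewards $(\frac13,\frac23,\frac23,\frac43)$. After removing artist $1$, $2$, $3$ or $4$ they force, respectively,
\begin{equation*}
(\cdot,1,\tfrac23,\tfrac43),\qquad(1,\cdot,\tfrac23,\tfrac43),\qquad(\tfrac13,\tfrac23,\cdot,2),\qquad(\tfrac13,\tfrac23,2,\cdot).
\end{equation*}
In each problem, $I$ is a positive multiple of the rewards. Let the factor be $\lambda$ in the full problem and $\lambda-d_{i}$ once $i$ is removed. \textit{Equal impact of artists} for the pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,4\}$ reads
\begin{equation*}
d_{2}-d_{1}=\lambda/3,\qquad d_{3}=2d_{1},\qquad d_{3}=d_{2},\qquad d_{4}=4d_{1}.
\end{equation*}
Then $d_{1}=\lambda/3$ and $\lambda-d_{4}=-\lambda/3<0$, a contradiction.
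\end{proof}

We turn to what the first two axioms allow. The lemma below says that, in expectation, an artist can be replaced by a geometric number of smaller artists.

Fix a finite set $M$ of users and an infinite pool of artists. A \textit{catalogue} is a finite, possibly empty, set of artists from the pool, each with a nonzero row in $\mathbb{Z}_{+}^{M}$. Zero columns are allowed. We write $A+h[v]$ for catalogue $A$ with $h$ additional artists whose row is $v$.

\begin{lemma}\label{split}
Let $J$ assign a nonnegative number to each artist of each catalogue. Suppose that $J$ satisfies the equations of pairwise homogeneity and equal impact of artists at all catalogues.
\begin{enumerate}
\item[(a)] There is a function $\Phi\geq0$, depending only on the multiset of rows, such that $J_{i}(A)=\Phi(A)-\Phi(A\backslash\{i\})$. We may thus write $J_{v}(A)$ for the value of any artist of $A$ with row $v$.
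\item[(b)] Let each artist $k$ of $A$ have row $x_{k}v_{k}$, where $x_{k}$ is a positive integer and $v_{k}\in\mathbb{Z}_{+}^{M}$. Let $\widetilde{A}=\sum_{k}G(x_{k})[v_{k}]$, with independent geometric variables. Then $J_{i}(A)=x_{i}\,\E[J_{v_{i}}(\widetilde{A})]$ for each artist $i$ of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the artists of $A$ enter one at a time, and let $\Phi(A)$ be the sum of the values they have upon entering. By \textit{equal impact of artists}, exchanging two consecutive entrants does not change the sum. So the order is irrelevant, and $J_{i}(A)=\Phi(A)-\Phi(A\backslash\{i\})$. If $i$ and $i'$ have the same row in $A$, \textit{pairwise homogeneity} gives $\Phi(A\backslash\{i\})=\Phi(A\backslash\{i'\})$. Hence, giving an artist an unused name does not change $\Phi$. As the pool is infinite, $\Phi$ depends only on the multiset of rows.

(b) Fix a catalogue $B$ and a nonzero row $v$. For integers $x\geq1$ and $h\geq0$, let $\phi_{x}(h)=\Phi(B+h[v]+[xv])$. \textit{Pairwise homogeneity} at $B+(h+1)[v]+[xv]$ says that
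\begin{equation*}
\phi_{x}(h+1)-\phi_{1}(h)=x\left(\phi_{x}(h+1)-\phi_{x}(h)\right).
\end{equation*}
That is, $\phi_{x}(h)=\frac1x\phi_{1}(h)+(1-\frac1x)\phi_{x}(h+1)$. Iterating $r$ times,
\begin{equation}\label{iter}
\phi_{x}(0)=\sum_{h=1}^{r}\Pr(G(x)=h)\,\Phi(B+h[v])+\left(1-\frac1x\right)^{r}\phi_{x}(r).
\end{equation}

We claim that the last term vanishes as $r\rightarrow\infty$. In $B+r[v]+[xv]+[(x+1)v]$, the last artist has at least the value of the previous one, by \textit{pairwise homogeneity}. Thus $\phi_{x}(r)\leq\phi_{x+1}(r)$. Moreover, (\ref{iter}) for $x+1$ and $\Phi\geq0$ give $\phi_{x+1}(r)\leq(1+1/x)^{r}\phi_{x+1}(0)$. So the last term in (\ref{iter}) lies between $0$ and $(1-1/x^{2})^{r}\phi_{x+1}(0)$, which proves the claim. Therefore,
\begin{equation*}
\Phi(B+[xv])=\E\left[\Phi(B+G(x)[v])\right].
\end{equation*}

Applying this to one artist after another, we obtain $\Phi(A)=\E[\Phi(\widetilde{A})]$ and $\Phi(A\backslash\{i\})=\E[\Phi(\widetilde{B})]$, where $\widetilde{B}=\sum_{k\neq i}G(x_{k})[v_{k}]$. It remains to subtract, condition on $\widetilde{B}$, and use (\ref{stein}) with $u(h)=\Phi(\widetilde{B}+h[v_{i}])$.
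\end{proof}

Adding additivity, we obtain our first characterization.

\begin{theorem}\label{geo}
An index satisfies additivity, pairwise homogeneity and equal impact of artists if and only if it is a geometric index.
\end{theorem}

\begin{proof}
A geometric index clearly satisfies \textit{additivity} and \textit{pairwise homogeneity}. Let $u_{j}(s)=a_{j}(1)+\dots+a_{j}(s)$, with $u_{j}(0)=0$. The sequence $u_{j}(1),u_{j}(2),\dots$ is again a tariff. Given a problem and $N'\subset N$, define the finite number
\begin{equation*}
\Phi(N')=\sum_{j\in M}\E\Big[u_{j}\Big(\sum_{k\in L^{j}\cap N'}G(t_{kj})\Big)\Big].
\end{equation*}
By (\ref{stein}), the index of $i$ when only the artists in $N'$ are present is $\Phi(N')-\Phi(N'\backslash\{i\})$. Hence both sides of \textit{equal impact of artists} are equal to
\begin{equation*}
\Phi(N)-\Phi(N\backslash\{i\})-\Phi(N\backslash\{i'\})+\Phi(N\backslash\{i,i'\}).
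\end{equation*}

Conversely, let $I$ satisfy the three axioms. By \textit{additivity}, it suffices to prove (\ref{geodef}) for problems with a single user $j$. Suppose that $t_{i'j}=0$. Then $i'$ has index zero, both before and after any other artist leaves, by \textit{pairwise homogeneity} with $\lambda=0$ or by our convention. By \textit{equal impact of artists}, removing $i'$ does not affect the others. We may thus assume that every artist is streamed.

Such problems are the nonempty catalogues for $M=\{j\}$, so Lemma \ref{split} applies to $I$. Let $a_{j}(s)>0$ be the common index of $s$ artists who are each streamed once. Part (b), with $v_{k}=1$ for all $k$, gives $I_{i}=t_{ij}\E[a_{j}(S^{j})]$. For a single artist streamed $x$ times, this number is $\sum_{s}a_{j}(s)(1-1/x)^{s-1}$. It is finite for every positive integer $x$, so $a_{j}$ is a tariff.
\end{proof}

By Proposition \ref{imp}, no geometric index satisfies reasonable lower bound. The axiom can still be imposed on the problems that record only who listened to whom.

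\textbf{Binary lower bound.} The inequalities of reasonable lower bound hold at each binary problem.

\begin{theorem}\label{harm}
An index satisfies additivity, pairwise homogeneity, equal impact of artists and binary lower bound if and only if it is a positive multiple of the harmonic index.
\end{theorem}

\begin{proof}
The harmonic index is geometric, and it coincides with $U$ on binary problems. So it satisfies the four axioms, as do its positive multiples.

Conversely, an index satisfying them is geometric by Theorem \ref{geo}. Consider a binary problem with two users $j\neq j'$ whose lists are disjoint and have sizes $s$ and $s'$. By \textit{binary lower bound}, each list receives a total reward of one. Hence $s\,a_{j}(s)=s'a_{j'}(s')$. As $j$, $j'$, $s$ and $s'$ are arbitrary, there is $\lambda>0$ such that $a_{j}(s)=\lambda/s$ for all $j$ and $s$.
\end{proof}

The appendix shows that no axiom can be dropped from Theorem \ref{geo} or Theorem \ref{harm}.

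\bigskip

Another way of weakening reasonable lower bound is to ask for a fraction $\alpha$ of it, and only when listening is sufficiently spread out.

\textbf{$(\alpha,\theta)$-lower bound.} For each $\theta$-diversified problem and each $C\subset M$,
\begin{equation*}
\sum_{i\in L^{C}}R_{i}^{I}(N,M,t)\geq\alpha|C|.
\end{equation*}

Our main result identifies all the feasible pairs $(\alpha,\theta)$. It does not assume additivity.

\begin{theorem}\label{main}
Let $\alpha,\theta\in(0,1]$. Some index satisfies pairwise homogeneity, equal impact of artists and $(\alpha,\theta)$-lower bound if and only if $\alpha\leq\rho(\theta)$. In that case, the harmonic index does.
\end{theorem}

The idea for necessity is the following. By Lemma \ref{split}, a user who plays a few artists many times behaves as a mixture of users who play many artists once. On average over listening volumes, the first kind of user carries more weight, by a factor of almost $\kappa$. A guarantee above $1/\kappa$ then forces the index to grow very quickly with volume, whereas the guarantee owed to a large bloc of identical users limits that growth. The averaging is done in the next lemma, which is proved in the appendix.

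\begin{lemma}\label{avg}
Let $x=(x_{1},\dots,x_{\ell})$ be a vector of $\ell\geq2$ positive integers with sum $T$, and let $0<\gamma<\kappa(x/T)$. For each real $y\geq1$, let $S(y)=\sum_{i}G(yx_{i})$, with independent summands, and let $f_{s}(y)=\Pr(S(y)=s)$. There are integers $b\geq2$ and $\Lambda\geq3$ such that, for all integers $Y\geq b$ and $s\geq\ell$,
\begin{equation*}
T\sum_{y=b}^{\Lambda Y}f_{s}(y)\geq\gamma\,(s+1)\sum_{y=b}^{Y}\frac{f_{s}(y)}{y}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\alpha\leq\rho(\theta)$, so that $\theta<1$. The harmonic index satisfies the first two axioms by Theorem \ref{geo}. It satisfies the third by Proposition \ref{close}, because $\sum_{i\in L^{C}}U_{i}\geq|C|$.

Conversely, suppose that $I$ satisfies the three axioms with $\alpha>\rho(\theta)$. We reach a contradiction in four steps.

\medskip
\noindent\textit{Step 1. A family of problems.} We have $\kappa(z^{\theta})>1/\alpha$, and $z^{\theta'}\rightarrow z^{\theta}$ as $\theta'\uparrow\theta$. By Fatou's lemma, $\kappa(z^{\theta'})>1/\alpha$ for some rational $\theta'\in(0,\theta)$. Clearing denominators in $z^{\theta'}$ and deleting zeros, we get positive integers $x_{1},\dots,x_{\ell}$ with sum $T$ such that
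\begin{equation*}
\ell\geq2,\qquad\max_{i}x_{i}\leq\theta T,\qquad\kappa(x/T)>1/\alpha.
\end{equation*}
In particular, $1/\ell\leq\theta$. Fix $\gamma$ with $1/\alpha<\gamma<\kappa(x/T)$, and take $b$ and $\Lambda$ from Lemma \ref{avg}. Then choose positive integers $D$, $K$ and $q$, in this order, such that
\begin{equation}\label{par}
\beta:=\alpha\gamma\,\frac{D-2}{D}>1,\qquad K\geq\frac{\ell D}{\alpha},\qquad\beta^{q}>\Lambda^{K}.
\end{equation}

Let $M$ have $m=Dq$ users, divided into a bloc $Q$ of $q$ users and a set $V$ of $(D-1)q$ users. We write $\one_{B}$ for the indicator vector of a set $B$ of users, and $\one_{j}$ when $B=\{j\}$. The \textit{base} problem has $\ell-1$ artists with row $\one_{Q}$ and, for each $j\in V$, one artist with row $\one_{j}$. For each catalogue $A$ of other artists, let $J_{i}(A)$ be the index of $i$ in the problem formed by the base and $A$. Lemma \ref{split} applies to $J$. Let $\Phi$ be the function it provides.

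For $s\in\mathbb{Z}_{+}^{V}$, let
\begin{equation*}
A(s)=[\one_{Q}]+\sum_{j\in V}s_{j}[\one_{j}]\qquad\text{and}\qquad u(s)=\Phi(A(s)).
\end{equation*}
Let $\mathcal{S}=\{s:s_{j}\geq\ell\text{ for all }j\in V\}$. For $s\in\mathcal{S}$, let $\delta_{j}(s)=u(s)-u(s-\one_{j})$ and $|s|=\sum_{j}s_{j}$.

\medskip
\noindent\textit{Step 2. The index grows slowly.} Let $s\in\mathcal{S}$. The problem formed by the base and $A(s)$ is $\theta$-diversified. Let $W>0$ be the sum of all indices in it. By \textit{pairwise homogeneity}, each of the $s_{j}+1$ artists of user $j\in V$ has index $\delta_{j}(s)$. This number is positive, by the \textit{lower bound} for $C=\{j\}$. The $\ell$ artists of the bloc also have a common index, which is at most $u(s)$ because $\Phi\geq0$. The \textit{lower bound} for $C=Q$ gives $\ell u(s)\geq\alpha W/D$. Therefore,
\begin{equation}\label{euler}
\sum_{j\in V}(s_{j}+1)\,\delta_{j}(s)\leq W\leq K\,u(s).
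\end{equation}

Let $\bar{u}(h)$ be the maximum of $u(s)$ over those $s\in\mathcal{S}$ with $\sum_{j}(s_{j}-\ell)=h$. It is nondecreasing in $h$. Take such an $s$ with $h>K$. By (\ref{euler}), some $j$ with $s_{j}>\ell$ has $\delta_{j}(s)\leq Ku(s)/h$. Hence $(1-K/h)\,\bar{u}(h)\leq\bar{u}(h-1)$, and by induction $\bar{u}(h)\leq\binom{h}{K}\bar{u}(K)$ for all $h\geq K$. Using (\ref{euler}) again,
\begin{equation}\label{poly}
(s_{j}+1)\,\delta_{j}(s)\leq K\bar{u}(K)\,|s|^{K}\qquad\text{for all }s\in\mathcal{S}\text{ and }j\in V.
\end{equation}

For integers $r\geq0$ and $\sigma\geq\ell$, define
\begin{equation*}
p_{r}(\sigma)=\sum_{y=b}^{b\Lambda^{r}}\frac{f_{\sigma}(y)}{y}\qquad\text{and}\qquad w_{r}(\sigma)=T\sum_{y=b}^{b\Lambda^{r}}f_{\sigma}(y).
\end{equation*}
For $\mathbf{r}=(r_{k})_{k\in V}\in\mathbb{Z}_{+}^{V}$ and $j\in V$, define
\begin{equation*}
\Gamma_{j}(\mathbf{r})=\sum_{s\in\mathcal{S}}(s_{j}+1)\,\delta_{j}(s)\prod_{k\in V}p_{r_{k}}(s_{k}).
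\end{equation*}
This is positive and nondecreasing in $\mathbf{r}$.

Differentiating (\ref{pgf}) $K$ times at $\xi=0$ shows that $\E[G(y)^{K}]\leq K!\,y^{K}$ for all $y\geq1$. By Minkowski's inequality, if $y_{k}\leq b\Lambda^{r}$ for all $k$, then the $K$-th moment of $\sum_{k\in V}S(y_{k})$ is at most $K!\,(mTb\Lambda^{r})^{K}$. Also, $\sum_{y=b}^{b\Lambda^{r}}1/y\leq1+r\ln\Lambda$. Thus, by (\ref{poly}), there is a constant $c$, independent of $r$, such that
\begin{equation}\label{upper}
\Gamma_{j}(r\one_{V})\leq c\,(1+r\ln\Lambda)^{m}\,\Lambda^{Kr}.
\end{equation}

\medskip
\noindent\textit{Step 3. A recursive inequality.} Fix $j\in V$, an integer $s_{j}\geq\ell$, and integers $y_{k}\geq b$ for $k\in V\backslash\{j\}$. Add to the base the catalogue
\begin{equation*}
[\one_{Q}]+s_{j}[\one_{j}]+\sum_{k\in V\backslash\{j\}}\sum_{i=1}^{\ell}[y_{k}x_{i}\one_{k}].
\end{equation*}
The resulting problem is $\theta$-diversified. Let $X$ be a random element of $\mathcal{S}$ with independent coordinates, where $X_{j}=s_{j}$ and $X_{k}$ is distributed as $S(y_{k})$ for $k\neq j$. We apply Lemma \ref{split}(b) with $\widetilde{A}=A(X)$. The artists of user $j$, including the one in the base, have total index $(s_{j}+1)\E[\delta_{j}(X)]$. Those of user $k\in V\backslash\{j\}$ have total index at least $y_{k}T\,\E[\delta_{k}(X)]$. By the \textit{lower bound} for $C=\{j\}$,
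\begin{equation*}
(s_{j}+1)\,\E[\delta_{j}(X)]\geq\frac{\alpha}{m}\sum_{k\in V\backslash\{j\}}y_{k}T\,\E[\delta_{k}(X)].
\end{equation*}
Multiply by $p_{r_{j}}(s_{j})\prod_{k\neq j}y_{k}^{-1}$, and sum over $s_{j}\geq\ell$ and over $b\leq y_{k}\leq b\Lambda^{r_{k}}$. All terms are nonnegative, and we get
\begin{equation*}
\Gamma_{j}(\mathbf{r})\geq\frac{\alpha}{m}\sum_{k\in V\backslash\{j\}}\ \sum_{s\in\mathcal{S}}\delta_{k}(s)\,w_{r_{k}}(s_{k})\prod_{k'\in V\backslash\{k\}}p_{r_{k'}}(s_{k'}).
\end{equation*}
Lemma \ref{avg} says that $w_{r}(\sigma)\geq\gamma(\sigma+1)p_{r-1}(\sigma)$ for $r\geq1$. Hence,
\begin{equation}\label{rec}
\Gamma_{j}(\mathbf{r})\geq\frac{\alpha\gamma}{m}\sum_{k\in V\backslash\{j\}:\,r_{k}\geq1}\Gamma_{k}(\mathbf{r}-\one_{k}).
\end{equation}

\medskip
\noindent\textit{Step 4. The index grows quickly.} Fix $r\geq1$. For $h=0,\dots,q$, let $\mu_{h}$ be the minimum of $\Gamma_{j}(r\one_{V}-\one_{B})$ over all $j\in V$ and all $B\subset V$ with $|B|=h$. If $h<q$, at least $(D-2)q$ members of $V$ lie outside $B\cup\{j\}$. Keeping only their terms in (\ref{rec}) gives $\mu_{h}\geq\beta\mu_{h+1}$. By monotonicity, $\mu_{q}\geq\min_{j}\Gamma_{j}((r-1)\one_{V})$. Thus,
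\begin{equation*}
\min_{j}\Gamma_{j}(r\one_{V})\geq\beta^{q}\min_{j}\Gamma_{j}((r-1)\one_{V})\geq\dots\geq\beta^{qr}\min_{j}\Gamma_{j}(\mathbf{0}).
\end{equation*}
The last minimum is positive, and $\beta^{q}>\Lambda^{K}$ by (\ref{par}). For large $r$, this contradicts (\ref{upper}).
\end{proof}

\section{Placing the harmonic index in the literature}

Table 1 adds the harmonic index to the relevant rows of the comparison in Berganti\~{n}os and Moreno-Ternero (2024). Its last row gives the largest fraction of the lower bound that each index guarantees on $\theta$-diversified problems.\footnote{For the pro-rata index, take two users with disjoint lists and multiply the streams of one of them by a large integer.}

\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
& Shapley & Pro-rata & User-centric & Harmonic \\ \hline
Additivity & Yes & Yes & Yes & Yes \\ \hline
Pairwise homogeneity & No & Yes & Yes & Yes \\ \hline
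Equal impact of artists & Yes & Yes & No & Yes \\ \hline
Reasonable lower bound & Yes & No & Yes & No \\ \hline
Binary lower bound & Yes & No & Yes & Yes \\ \hline
Guaranteed fraction & $1$ & $0$ & $1$ & $\rho(\theta)$ \\ \hline
\end{tabular}

\medskip
Table 1. Four indices compared
\end{center}

Two earlier characterizations are closest to Theorem \ref{geo}. Berganti\~{n}os and Moreno-Ternero (2023) show that additivity and pairwise homogeneity characterize the \textit{weighted} indices, which value each stream by an arbitrary positive function of the user and her profile. Berganti\~{n}os and Moreno-Ternero (2025) show that additivity, equal impact of artists and a zero index for unstreamed artists characterize the \textit{Shapley-induced} indices, which add up Shapley values of games attached to the users. Theorem \ref{geo} finds the intersection of these families. It reduces a function of the whole profile to one sequence per user, which can be read off from binary problems.

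It follows from those papers that additivity, pairwise homogeneity and equal impact of artists are incompatible with giving all users the same total weight. Proposition \ref{imp} assumes neither additivity nor equal weights, and Theorem \ref{main} gives the exact size of the conflict. Other axiomatic studies of streaming deal with normalized indicators (Gon\c{c}alves-Dosantos et al., 2024), fraud (Ghosh et al., 2025) or monotonicity (Berganti\~{n}os and Moreno-Ternero, 2026).

Equal impact of artists adapts the balanced contributions axiom of Myerson (1980). The function $\Phi$ in Lemma \ref{split}(a) is a potential in the sense of Hart and Mas-Colell (1989), and its existence in the absence of efficiency is well known (Calvo and Santos, 1997; Ortmann, 1998). Binary problems are the museum pass problems of Ginsburgh and Zang (2003). There, the potential of the Shapley value is a sum of harmonic numbers. The potential of $H$ is a sum of expected harmonic numbers, which explains its name.

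The construction of geometric indices has a precedent in weighted congestion games. Caragiannis et al. (2015) make proportional cost shares admit a potential by replacing the $k$-th power of the total weight with a symmetric polynomial $\Psi_{k}$. That polynomial equals the $k$-th moment of a sum of independent exponential variables whose means are the weights. The sufficiency part of Theorem \ref{geo} is a discrete analogue of their result, for general tariffs. We know of no earlier counterpart of the necessity part, or of Theorem \ref{main}.

\section{Discussion}

Berganti\~{n}os and Moreno-Ternero (2024) use two examples to argue that the pro-rata index neglects the number of listeners, and that the Shapley index neglects how much they listen. The harmonic index shares equal impact of artists with both, and responds to both aspects.

\begin{example}
Two artists have rows $(200,0,0)$ and $(0,100,100)$. The pro-rata rewards are $(1.5,1.5)$, and the user-centric and Shapley rewards are $(1,2)$. By (\ref{hdef}), a user who streams a single artist $x\geq2$ times contributes $x\ln x/(x-1)$ to the harmonic index. The harmonic rewards are thus approximately $(1.09,1.91)$.
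\end{example}

\begin{example}
Two artists have rows $(100,100,100)$ and $(200,200,200)$. The Shapley rewards are $(1.5,1.5)$. The pro-rata, user-centric and harmonic rewards are $(1,2)$.
\end{example}

The first example also shows the cost of the harmonic index: a very devoted listener counts for more than one fee. This weight grows slowly. As $\prod_{k}(1+t_{kj}\xi)\geq1+T^{j}\xi$, formula (\ref{hdef}) shows that user $j$ contributes between $1$ and $1+\ln T^{j}$ in total, against $T^{j}$ under pro-rata. By Theorem \ref{main} with $\theta=1$, no geometric index keeps all such contributions within a bounded ratio of each other.

Two limits of the analysis should be kept in mind. First, equal impact of artists is imposed on the index, as in the earlier literature, and not on the normalized rewards. Second, the guarantee in Theorem \ref{main} is uniform in the number of users. With a fixed number of users a better guarantee may be possible (with one user, the pro-rata index meets the full bound), and we leave its value open.

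\section*{Appendix}

\subsection*{Proof of Lemma \ref{avg}}

Fix $s\geq\ell$, and write $f=f_{s}$ and $\kappa=\kappa(x/T)$. As $\ell\geq2$, $\kappa$ is finite. The constants below do not depend on $s$.

\medskip
\noindent\textit{Step 1. Regularity of $f$.} We have
\begin{equation*}
\psi(y):=y^{\ell}f(y)=\frac{1}{x_{1}\cdots x_{\ell}}\sum_{g}\prod_{i=1}^{\ell}\left(1-\frac{1}{yx_{i}}\right)^{g_{i}-1},
\end{equation*}
where $g$ ranges over the vectors of $\ell$ positive integers with sum $s$. So $\psi$ is nondecreasing. For $y\geq s$, each product lies between $(1-1/s)^{s-1}\geq1/e$ and $1$. Hence,
\begin{equation}\label{right}
\psi(y)\leq e\,\psi(Z)\qquad\text{if }s\leq Z\leq y.
\end{equation}
Let now $1\leq y\leq Z$ and $d=1/y-1/Z\in[0,1]$. Then $1-\frac{1}{yx_{i}}\leq(1-\frac{1}{Zx_{i}})e^{-d/T}$ for each $i$. The exponents $g_{i}-1$ add up to $s-\ell$, and $\ell d\leq T$. Hence,
\begin{equation}\label{left}
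\psi(y)\leq e\,\psi(Z)\exp\left(-\frac{s}{T}\Big(\frac1y-\frac1Z\Big)\right)\qquad\text{if }1\leq y\leq Z.
\end{equation}

\medskip
\noindent\textit{Step 2. Integrals over a half-line.} By (\ref{pgf}), $S(y)$ is distributed as a sum of $S(1)$ copies of $G(y)$, independent of each other and of $S(1)$. Thus,
\begin{equation*}
f(y)=\sum_{\sigma=\ell}^{s}\Pr(S(1)=\sigma)\binom{s-1}{\sigma-1}y^{-\sigma}\left(1-\frac1y\right)^{s-\sigma}.
\end{equation*}
Taking $1/y$ as the variable of integration gives beta integrals, and
\begin{equation*}
s\int_{1}^{\infty}\frac{f(y)}{y}\,dy=\Pr(S(1)\leq s),\qquad\int_{1}^{\infty}f(y)\,dy=\sum_{\sigma=\ell}^{s}\frac{\Pr(S(1)=\sigma)}{\sigma-1}.
\end{equation*}
By (\ref{pgf}) and $1/(\sigma-1)=\int_{0}^{\infty}(1+\xi)^{-\sigma}d\xi$, we have $\E[1/(S(1)-1)]=\kappa/T$. Conditioning on $S(1)\leq s$ can only raise this expectation. So the inequality
\begin{equation}\label{half}
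\int_{a}^{\infty}\left(\frac{s}{y}-\frac{T}{\kappa}\right)f(y)\,dy\leq0
\end{equation}
holds for $a=1$. It then holds for every $a\geq1$, because the integrand is nonnegative up to $y=s\kappa/T$ and nonpositive afterwards.

\medskip
\noindent\textit{Step 3. Truncation.} We claim that there is $c_{0}$, depending only on $x$, such that
\begin{equation}\label{trunc}
\int_{a}^{Z}\left(\frac{s}{y}-\frac{T}{\kappa}\right)f(y)\,dy\leq c_{0}\,Zf(Z)\qquad\text{whenever }1\leq a\leq Z.
\end{equation}
If $Z\geq s$, then (\ref{half}) and (\ref{right}) bound the left-hand side by
\begin{equation*}
\frac{T}{\kappa}\int_{Z}^{\infty}f(y)\,dy\leq\frac{eT}{\kappa(\ell-1)}\,Zf(Z).
\end{equation*}
If $Z<s$, we use (\ref{left}) and substitute $v=s(1/y-1/Z)$. Then $Z/y\leq1+v$ and $s\,|dy|/y=y\,|dv|\leq Z\,|dv|$. The left-hand side is therefore at most
\begin{equation*}
s\int_{1}^{Z}\frac{f(y)}{y}\,dy\leq e\,Zf(Z)\int_{0}^{\infty}(1+v)^{\ell}e^{-v/T}dv.
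\end{equation*}
This proves the claim.

Let $b\geq2$, $\Lambda\geq3$, $Y\geq b$ and $a=b-1$. For each $Z\in[Y+1,\Lambda Y]$, (\ref{trunc}) gives
\begin{equation*}
s\int_{a}^{Y+1}\frac{f(y)}{y}\,dy\leq\frac{T}{\kappa}\int_{a}^{\Lambda Y}f(y)\,dy+c_{0}\,Zf(Z).
\end{equation*}
Average over this interval with respect to $dZ/Z$, whose total mass is at least $\ln(\Lambda/2)$. Adding the inequality $\int_{a}^{Y+1}f(y)\,dy/y\leq\frac1a\int_{a}^{\Lambda Y}f(y)\,dy$, we obtain
\begin{equation}\label{cont}
(s+1)\int_{a}^{Y+1}\frac{f(y)}{y}\,dy\leq\left(\frac{T}{\kappa}+\frac{c_{0}}{\ln(\Lambda/2)}+\frac1a\right)\int_{a}^{\Lambda Y}f(y)\,dy.
\end{equation}

\medskip
\noindent\textit{Step 4. From integrals to sums.} Let $\eta=(1+1/a)^{\ell+1}$, and let $y\geq b$ be an integer. As $\psi$ is nondecreasing, $f(y)/y\leq\eta f(y')/y'$ for $y'\in[y,y+1]$, and $f(y')\leq\eta f(y)$ for $y'\in[y-1,y]$. Hence (\ref{cont}) implies
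\begin{equation*}
(s+1)\sum_{y=b}^{Y}\frac{f(y)}{y}\leq\eta^{2}\left(\frac{T}{\kappa}+\frac{c_{0}}{\ln(\Lambda/2)}+\frac1a\right)\sum_{y=b}^{\Lambda Y}f(y).
\end{equation*}
The factor in front of the last sum depends on neither $s$ nor $Y$. It tends to $T/\kappa<T/\gamma$ as $b$ and $\Lambda$ grow, which proves the lemma. \rule{0.5em}{0.5em}

\subsection*{Independence of the axioms in Theorems \ref{geo} and \ref{harm}}

Let $I_{i}^{1}=H_{i}+P_{i}$ if row $i$ has two different positive entries, and $I_{i}^{1}=H_{i}$ otherwise. The added term scales with the row, is unaffected by the departure of other artists, and vanishes on binary problems. For one artist with row $(1,2)$ it equals $3$, whereas it is zero in both single-user subproblems. So $I^{1}$ violates only additivity.

The Shapley index violates only pairwise homogeneity.

The user-centric index violates only equal impact of artists.

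In Theorem \ref{harm}, the pro-rata index violates only binary lower bound, as two users with disjoint lists of different sizes show.

The Shapley and user-centric indices satisfy reasonable lower bound. Hence the restriction $\alpha\leq\rho(\theta)$ in Theorem \ref{main} disappears if either of the other two axioms is dropped.

\end{document}
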